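# Tight quantum speedup for matrix approximation via mean estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $\varepsilon$-spectral approximation of an $n\times d$ matrix with at most $S$ nonzero entries per row. The best known quantum algorithms, due to Thomas [Tho22] and to Apers and Gribling [AG23], make $\tilde O(S\sqrt{nd}/\varepsilon)$ queries. We first give an algorithm that makes $\tilde O(S\sqrt n\,d^{3/4}/\sqrt\varepsilon)$ queries and still returns a set of rescaled rows. This is an improvement whenever $\varepsilon\ll d^{-1/2}$. We then prove a matching lower bound. For $2\le S\le d\le n$ and every $\varepsilon$ below an absolute constant, the quantum query complexity of the problem is
$$\tilde\Theta\Big(S\cdot\min\Big\{n,\ \frac{\sqrt{nd}}{\varepsilon},\ \frac{\sqrt n\,d^{3/4}}{\sqrt\varepsilon}\Big\}\Big).$$

## Contents

1. Introduction
2. Leverage scores
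3. Grover search
4. Estimation procedure
5. Sampling procedure
6. Time complexity analysis
7. Lower bound
8. Application

Appendices: A. Quantum tools; B. Concentration inequalities; C. Proofs

## 1 Introduction

Let $A\in\mathbb R^{n\times d}$, with $n\ge d$, have rows $a_1^T,\dots,a_n^T$, each with at most $S$ nonzero entries. Let $H=A^TA$. We write $\tilde H\approx_\varepsilon H$ if $(1-\varepsilon)H\preccurlyeq\tilde H\preccurlyeq(1+\varepsilon)H$. A *query* $(i,j)$ returns the position and value of the $j$-th nonzero entry of row $i$. A *row query* returns a whole row and costs $O(S)$ queries.

Thomas [Tho22] finds an $\varepsilon$-spectral approximation with $\tilde O(S\sqrt{nd}/\varepsilon)$ quantum queries, building on [Coh+14, AdW20]. The same bound is proved in [AG23], and to our knowledge it is the best known. It is matched by a lower bound of Apers and de Wolf [AdW20] for graphs. That lower bound concerns $n\le d^2$ edges and $\varepsilon\ge\sqrt{d/n}$, so it does not cover $\varepsilon<d^{-1/2}$. We show that in this range the factor $1/\varepsilon$ can be beaten. Throughout, we set
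$$K=\min\Big\{n,\ \frac d{\varepsilon^2},\ \frac{d^{3/2}}\varepsilon\Big\}.$$

**Theorem 1.1** (Upper bound). *Let $0<\varepsilon\le1/2$. There is a quantum algorithm that, with probability at least $9/10$, returns a matrix $\tilde A$ made of $\tilde O(K)$ rescaled rows of $A$ such that $\tilde A^T\tilde A\approx_\varepsilon H$. It makes $\tilde O(\sqrt{nK})$ row queries, hence $\tilde O(S\sqrt{nK})$ queries, and runs in time $\tilde O(S\sqrt{nK}+Kd^2)$.*

**Theorem 1.2** (Lower bound). *Let $2\le S\le d\le n$ and $0<\varepsilon\le2^{-16}$. A quantum algorithm that returns any matrix $\tilde H\approx_\varepsilon H$ with probability at least $2/3$ needs $\Omega(S\sqrt{nK})$ queries. If it is given row queries, it needs $\Omega(\sqrt{nK})$ of them.*

For $\varepsilon<d^{-1/2}$, Theorem 1.1 divides the bound $S\sqrt{nd}/\varepsilon$ by $(\varepsilon^2d)^{-1/4}$. For larger $\varepsilon$ it coincides with the earlier bound. Theorem 1.2 shows that only logarithmic factors remain to be gained, including in the dependence on $S$. The additive term in the running time is reduced in Section 6.

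The algorithm reads the important rows exactly and estimates the sum of the others. For $d=1$ this is the approach of van Apeldoorn, Gribling and Nieuwboer [AGN24], who sum $n$ nonnegative numbers with $O(\sqrt{n/\varepsilon})$ queries. Hamoudi [Ham22] uses a similar split for state preparation. The sources of our other tools are given where they are used.

The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$, and $\omega$ is the matrix multiplication exponent. Time counts gates, queries, arithmetic operations and accesses to a classical-write, quantum-read memory (QRAM). Arithmetic is treated as exact, as in [Tho22]. This convention does not affect query bounds, since extra precision costs no queries. We write $\|\cdot\|$ for the operator norm and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. All proofs are collected in Appendix C.

## 2 Leverage scores

We use the earlier algorithm as a black box.

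**Theorem 2.1** ([Tho22]; [AG23, Theorem 3.1]). *There is a quantum algorithm that, with high probability (say $0.99$), returns a matrix $B$ made of $\tilde O(d/\varepsilon^2)$ rescaled rows of $A$ with $B^TB\approx_\varepsilon H$. It makes $\tilde O(\sqrt{nd}/\varepsilon)$ row queries and takes time $\tilde O(S\sqrt{nd}/\varepsilon+d^\omega)$.*

This gives Theorem 1.1 when $K=d/\varepsilon^2$. When $n<14K$ we can return $A$ itself. Until the end of Section 5 we therefore assume
$$K=d^{3/2}/\varepsilon\qquad\text{and}\qquad n\ge14K.$$

Apply Theorem 2.1 with accuracy $1/2$. After padding with zero rows, we have $B\in\mathbb R^{m\times d}$ with $d\le m=\tilde O(d)$. Draw a Johnson–Lindenstrauss matrix $\Pi\in\mathbb R^{O(\log n)\times m}$ as in Lemma B.1, and set
$$W=B(B^TB)^+,\qquad \chi_i=Wa_i,\qquad \ell_i=2\|\Pi Wa_i\|_2^2+\frac dn .$$
Here $\|\chi_i\|_2^2$ is the leverage score of row $i$ relative to $B$. Once $\Pi W$ is stored, computing $\ell_i$ takes $O(1)$ row queries and time $\tilde O(S)$.

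**Proposition 2.2.** *With probability at least $0.98$, the following all hold: $B^TB\approx_{1/2}H$, $\sum_i\ell_i\le7d$, and for every $i$, $B^T\chi_i=a_i$ and $\|\chi_i\|_2^2\le\ell_i$.*

We condition on this event from now on.

**Definition 2.3** (Heavy and light rows). *Let $q_i=K\ell_i/d$. Row $i$ is* heavy *if $q_i>1$ and* light *otherwise. Let $\mathcal L$ be the set of light rows, and define*
$$Z=\sum_{i\in\mathcal L}q_i,\qquad p_i=\frac{q_i}Z\ \ (i\in\mathcal L),\qquad X_i=\frac{\chi_i\chi_i^T}{\ell_i},\qquad \mu=\sum_{i\in\mathcal L}p_iX_i .$$

Since $\sum_iq_i\le7K$, at most $7K\le n/2$ rows are heavy. Since $q_i\ge K/n$, it follows that $K/2\le Z\le7K$. We also have $\|X_i\|_F\le1$ and $B^TX_iB=a_ia_i^T/\ell_i$. Writing $H_{\rm heavy}=\sum_{i\notin\mathcal L}a_ia_i^T$, we obtain
$$H=H_{\rm heavy}+\frac{dZ}K\,B^T\mu B. \tag{1}$$

**Proposition 2.4.** *Suppose that $|\hat Z-Z|\le\varepsilon Z/2$ and that $M$ is symmetric with $\|M-\mu\|\le\varepsilon/(30d)$. Then*
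$$H_{\rm heavy}+\frac{d\hat Z}K\,B^TMB\ \approx_\varepsilon\ H .$$

## 3 Grover search

Grover search lists the heavy rows. The weights $q_i$ of the other rows are at most $1$, so they can be used as acceptance probabilities.

**Proposition 3.1.** *With probability at least $0.98$, one can list all heavy rows and find $\hat Z$ with $|\hat Z-Z|\le\varepsilon Z/2$, using $\tilde O(\sqrt{nK})$ row queries and time $\tilde O(S\sqrt{nK})$.*

*Moreover, a unitary $V$ with $V|0\rangle=\sum_{i\in\mathcal L}\sqrt{p_i}\,|i\rangle$, up to a global phase, can be implemented to any inverse-polynomial error with $\tilde O(\sqrt{n/K})$ row queries and time $\tilde O(S\sqrt{n/K})$.*

We can thus afford $\tilde O(K)$ calls to $V$. We choose the error small enough that treating $V$ as exact changes all probabilities by at most $0.01$.

## 4 Estimation procedure

We estimate $\mu$ with Jordan's gradient algorithm [Jor05], following the mean estimator of Cornelissen, Hamoudi and Jerbi [CHJ22]. With $\tilde O(T)$ calls to $V$, each entry of $\mu$ is found to within $O(1/T)$. This alone gives an operator norm error of $O(m/T)$, which is too large.

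We therefore use the random phase shifts of van Apeldoorn et al. [ACGN23], which make the errors independent and symmetric. The operator norm error becomes $\tilde O(\sqrt m/T)$. By Proposition 2.4, it is then enough to take $T=\tilde O(d^{3/2}/\varepsilon)$.

Let $(E_\alpha)$ be the standard orthonormal basis of the symmetric $m\times m$ matrices. Given $g_\alpha\in\{0,\dots,T-1\}$ for each $\alpha$, let
$$G=\sum_\alpha\frac{g_\alpha-(T-1)/2}T\,E_\alpha,\qquad \varphi(G)=\sum_{i\in\mathcal L}p_i\operatorname{clip}\Big(\frac{\langle G,X_i\rangle}\Lambda\Big).$$
Here $\operatorname{clip}$ is the projection onto $[-1,1]$, and $\Lambda=\tilde O(1)$ is fixed in the proof.

**Algorithm 1** Estimate($T$)

> **Ensure:** $T\ge32$ is a power of two, and $R=\lceil8\ln(200m^2)\rceil$.
>
> 1. For $j=1,\dots,R$:
>    - Prepare the uniform superposition over $(g_\alpha)$ and apply the phase $e^{\mathrm i\pi T\Lambda\varphi(G)/2}$.
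>    - For each $\alpha$, draw $r_\alpha$ uniformly from $[0,1)$ and apply the phase $e^{2\pi\mathrm i g_\alpha r_\alpha}$.
>    - Apply the inverse Fourier transform over $\mathbb Z_T$ to each register and measure it, obtaining $o_\alpha$.
>    - Let $\theta_\alpha^{(j)}\in[-\frac12,\frac12)$ be equal to $o_\alpha/T-r_\alpha$ modulo $1$.
> 2. For each $\alpha$, take the first $j$ such that more than half of $\theta_\alpha^{(1)},\dots,\theta_\alpha^{(R)}$ lie within $4/T$ of $\theta_\alpha^{(j)}$ in $\mathbb R/\mathbb Z$. Take $j=1$ if there is none. Set $\hat\mu_\alpha=4\theta_\alpha^{(j)}$.
> 3. Return $\hat\mu=\sum_\alpha\hat\mu_\alpha E_\alpha$.

**Proposition 4.1.** *Algorithm 1 makes $\tilde O(T)$ calls to $V^{\pm1}$ and $\tilde O(T)$ further row queries. Its output is within total variation distance $0.01$ of*
$$\mu+\mathcal E,\qquad\mathcal E=\sum_\alpha\eta_\alpha E_\alpha, \tag{2}$$
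*where the $\eta_\alpha$ are independent, symmetrically distributed, and satisfy $|\eta_\alpha|\le24/T$.*

## 5 Sampling procedure

### 5.1 Selecting the rows

The estimate $\hat\mu$ already yields an approximation of $H$, but not one made of rows of $A$. To obtain rows, we draw them in pairs and keep one of each pair, favouring the one that moves the running average towards $\hat\mu$.

This is a two-choice form of the self-balancing walk of Alweiss, Liu and Sawhney [ALS21], in the spirit of online thinning [DFGR19] and kernel thinning [DM21]. The point to check here is that the walk tolerates the error in $\hat\mu$.

**Algorithm 2** Select($\hat\mu,T$)

> **Ensure:** $\lambda=\ln(400(nT+m))$, $\kappa=100\lambda$, and $U_0=0$.
>
> 1. For $t=1,\dots,T$:
>    - Draw $i$ and $j$ independently from $p$ by measuring $V|0\rangle$, and read both rows.
>    - Set $\beta=\operatorname{clip}\big(\langle U_{t-1},X_i-X_j\rangle/(2\kappa)\big)$.
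>    - Set $i_t=i$ with probability $(1-\beta)/2$, and $i_t=j$ otherwise.
>    - Set $U_t=U_{t-1}+X_{i_t}-\hat\mu$.
> 2. Return $i_1,\dots,i_T$.

**Proposition 5.1.** *If $\hat\mu$ has the form (2), then with probability at least $0.99$ both $M=\hat\mu$ and $M=\frac1T\sum_tX_{i_t}$ satisfy*
$$\|M-\mu\|\le\frac{128\lambda\sqrt m}T .$$

### 5.2 Overall query complexity

**Algorithm 3** Approximate($A,\varepsilon$)

> 1. Compute $B$, $W$ and $\Pi W$ as in Section 2.
> 2. List the heavy rows and compute $\hat Z$.
> 3. Let $T\ge32$ be the least power of two with $128\lambda\sqrt m/T\le\varepsilon/(30d)$.
> 4. $\hat\mu\leftarrow$ Estimate($T$).
> 5. $(i_1,\dots,i_T)\leftarrow$ Select($\hat\mu,T$).
> 6. Return the heavy rows unscaled, together with the rows $\sqrt{d\hat Z/(KT\ell_{i_t})}\;a_{i_t}^T$ for $1\le t\le T$.

We have $T=\tilde O(K)$. Steps 1 and 2 make $\tilde O(\sqrt{nK})$ row queries. Steps 4 and 5 make $\tilde O(T\sqrt{n/K})=\tilde O(\sqrt{nK})$ row queries.

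## 6 Time complexity analysis

Algorithm 1 reads entries of a matrix that is itself held in superposition. This is faster with the *indexed-swap* gate of [ACGN23], which accesses a quantum register at a superposed address. That gate is a stronger assumption than QRAM, so we give bounds in both models.

**Proposition 6.1.** *The algorithm of Theorem 1.1 runs in time $\tilde O(S\sqrt{nK}+Kd^2)$. With unit-cost indexed swaps, it runs in time $\tilde O(S\sqrt{nK}+KS^2+Kd^{\omega-1})$. In that model, an explicit $d\times d$ matrix $\tilde H\approx_\varepsilon H$ can be computed in time*
$$\tilde O\big(S\sqrt{nK}+KS^2+d^\omega\big).$$

By Theorem 1.2, the first bound is optimal up to logarithmic factors when $n\ge Kd^4/S^2$. The last bound is optimal up to logarithmic factors and the additive $d^\omega$ when $n\ge KS^2$, and for all $n$ when $S=\tilde O(1)$. For dense matrices that are only moderately tall, Theorem 2.1 may remain faster even though it makes more queries.

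## 7 Lower bound

### 7.1 Counting parallel edges

Let $h$ be an integer with $d/8\le h\le d/2$. Fix a simple bipartite graph on $h+h$ vertices that is regular of degree $\min\{h,\lfloor n/h\rfloor\}$. Its number of edges $D$ satisfies $\min\{h^2,n/2\}\le D\le n$.

Assign $N=\lfloor n/D\rfloor$ rows to each edge. This uses $n'=ND\ge n/2$ rows, and the other rows are zero. Each assigned row $i$ carries a bit $x_i$. Let $c_b$ be the sum of the bits of edge $b$, and define
$$H_x=\sum_{b=\{u,v\}}c_b\,(e_u+e_v)(e_u+e_v)^T .$$
Set $\gamma=2^{-14}$ and $\varepsilon'=4\varepsilon\le\gamma$, and let
$$k=\min\Big\{\frac{n'}2,\ \frac{\gamma h}{\varepsilon'^2},\ \frac{\gamma h^{3/2}}{\varepsilon'}\Big\}=\Theta(K),\qquad\rho=\frac k{n'}\le\frac12 .$$

We allow each bit to be encoded. The input for row $i$ is a string $y_i$ in a finite set $\mathcal Y_i^0\sqcup\mathcal Y_i^1$, with $y_i\in\mathcal Y_i^{x_i}$. A query returns one symbol of one string. Call an input distribution *admissible* if the bits $x_i$ are independent with mean $\rho$.

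**Proposition 7.1.** *Suppose that on every input an algorithm returns $\tilde H\approx_\varepsilon H_x$ with probability at least $2/3$. Then $O(1)$ runs of it give integers $\hat c_b$ such that, under every admissible distribution, the set $\mathcal W=\{b:\hat c_b\ne c_b\}$ satisfies*
$$\mathbb E|\mathcal W|\le\frac D{16}\qquad\text{and}\qquad\mathbb E\sum_{b\in\mathcal W}c_b\le\frac k{16}. \tag{3}$$

The next statement is an average-case direct sum version of the lower bound for counting [NW99]. We prove it by the adversary method [HLŠ07], adding one adversary matrix per row as in the direct sum argument of [ACLT10].

**Proposition 7.2.** *Suppose that for every $i$, computing $x_i$ from $y_i$ with error at most $1/3$ requires at least $\sigma\ge1$ quantum queries. Then an algorithm that satisfies (3) under every admissible distribution makes $\Omega(\sigma\sqrt{n'k})$ queries.*

### 7.2 Hiding a bit in a row

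To gain the factor $S$, we hide each bit using a rational analogue of packed secret sharing [FY92]. Suppose $S\ge4$, and set $s=\lfloor S/4\rfloor$ and $h=s\lfloor d/(4s)\rfloor$.

Let $\Phi$ be the $s\times2s$ Vandermonde matrix with nodes $1,\dots,2s$. Let $\bar\Phi\in\mathbb R^{2h\times d}$ be block diagonal with $2h/s$ copies of $\Phi$, padded with zero columns. Its first $h$ rows index one side of the graph, and its last $h$ rows index the other.

**Proposition 7.3.** *Fix an edge $\{u,v\}$, and let $C$ be the $4s$ columns of the two blocks containing $u$ and $v$. There are finite sets $\mathcal Y^0,\mathcal Y^1\subset\mathbb Q^d$ of vectors with support exactly $C$ such that*

1. *$\bar\Phi y=x(e_u+e_v)$ for all $y\in\mathcal Y^x$;*
2. *computing $x$ with error at most $1/3$ requires more than $s/2$ quantum queries to the entries of $y$.*

The entries in this construction have $\operatorname{poly}(S)$ bits. The lower bound for row queries uses only $0/1$ entries.

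## 8 Application

For a linear program with constraints $Ax\ge b$, the Hessian of the logarithmic barrier is the Gram matrix of $\operatorname{diag}(Ax-b)^{-1}A$. A row of this matrix is computed from one row of $A$ and one entry of $b$, so Theorem 1.1 applies to it. Other barriers call for leverage scores to relative accuracy $1/\operatorname{poly}(d)$ [AG23], which motivates the high-precision regime.

**Corollary 8.1.** *Let $0<\varepsilon\le1/2$. With $\tilde O(\sqrt{nK})$ row queries and probability at least $9/10$, one obtains a matrix $\tilde H$ with the following properties.*

1. *For every $i$, $a_i^T\tilde H^+a_i$ is within a factor $1\pm2\varepsilon$ of the leverage score $a_i^TH^+a_i$.*
2. *If $H$ is invertible, then for every gradient $g$ the Newton step satisfies $\|\tilde H^{-1}g-H^{-1}g\|_H\le2\varepsilon\|H^{-1}g\|_H$, where $\|z\|_H^2=z^THz$.*

For $\varepsilon=1/d$, this takes $\tilde O(\sqrt n\,d^{5/4})$ row queries, compared with $\tilde O(\sqrt n\,d^{3/2})$ from Theorem 2.1.

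# Appendices

## A Quantum tools

Calls to a unitary may be controlled or inverted. In our uses of Theorems A.1–A.3, the overhead is $\tilde O(1)$ gates per call.

**Theorem A.1** (Repeated search; see [AdW20, AGN24]). *If $f:[n]\to\{0,1\}$ has at most $k$ ones, for a known $k\ge1$, then all of them can be found with probability $0.99$ using $\tilde O(\sqrt{nk})$ evaluations of $f$.*

**Theorem A.2** ([YLC14, BHMT02]). *Let $U|0\rangle=\sqrt a\,|\psi\rangle|1\rangle+\sqrt{1-a}\,|\psi'\rangle|0\rangle$, with $a\ge a_0$ for a known $a_0>0$.*

1. *There is a unitary circuit with $O(\log(1/\delta)/\sqrt{a_0})$ calls to $U$ that prepares $|\psi\rangle$ to within distance $\delta$, up to a global phase.*
2. *With $O(1/(\varepsilon\sqrt{a_0}))$ calls to $U$, one can estimate $a$ to relative error $\varepsilon$ with probability $0.99$.*

**Theorem A.3** (Hamiltonian simulation [GSLW19]). *Let $U$ be a unitary whose block $F=(\langle0|\otimes I)U(|0\rangle\otimes I)$ is Hermitian, and let $t>0$. With $O(t+\log(1/\delta))$ calls to $U$, one can implement a unitary whose corresponding block is within $\delta$ of $e^{\mathrm itF}$.*

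**Theorem A.4** ([Lee+11, Theorem 1.1]). *Let $f$ be a partial Boolean-valued function on strings over a finite alphabet, with bounded-error quantum query complexity $Q(f)\ge1$. Let $\Delta_j(y,y')=1$ if $y_j\ne y'_j$, and $0$ otherwise. There is a real matrix $\Gamma$, indexed by $f^{-1}(0)\times f^{-1}(1)$, with $\|\Gamma\|=1$ and $\|\Gamma\circ\Delta_j\|=O(1/Q(f))$ for all $j$. Here $\circ$ is the entrywise product, and the constant is absolute.*

## B Concentration inequalities

**Lemma B.1** (Johnson–Lindenstrauss; see [DG03]). *Fix $n$ vectors in $\mathbb R^m$. With probability $0.99$, a suitably scaled Gaussian matrix $\Pi$ with $O(\log n)$ rows satisfies $\frac12\|\chi\|_2^2\le\|\Pi\chi\|_2^2\le\frac32\|\chi\|_2^2$ for each of these vectors $\chi$.*

**Theorem B.2** (Matrix Freedman inequality [Tro11]). *Let $(\zeta_j)$ be a finite martingale difference sequence of symmetric $m\times m$ matrices. Suppose that $\|\zeta_j\|\le b$ and $\|\sum_j\mathbb E_{j-1}\zeta_j^2\|\le w$ almost surely. Then*
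$$\Pr\Big[\Big\|\sum_j\zeta_j\Big\|\ge t\Big]\le2m\exp\Big(-\frac{t^2}{2w+2bt/3}\Big).$$

**Lemma B.3.** *Let $(\zeta_j)$ be a finite martingale difference sequence of symmetric $m\times m$ matrices. Suppose that, almost surely, $\|\zeta_j\|_F\le b$ and $\sum_j\mathbb E_{j-1}\langle z,\zeta_j\rangle^2\le v\|z\|_F^2$ for all symmetric $z$. Let $\lambda>0$.*

1. *For fixed symmetric $z$ with $\|z\|_F\le1$, we have $|\langle z,\sum_j\zeta_j\rangle|\le\sqrt{2v\lambda}+b\lambda$, except with probability $2e^{-\lambda}$.*
2. *We have $\|\sum_j\zeta_j\|\le\sqrt{2mv\lambda}+b\lambda$, except with probability $2me^{-\lambda}$.*

## C Proofs

**Proof of Lemma B.3.** The value $t=\sqrt{2w\lambda}+b\lambda$ satisfies $t^2\ge\lambda(2w+bt)$. Part 1 is therefore Theorem B.2 in dimension one, with $w=v$.

For part 2, let $u$ be a unit vector and put $z_a=(e_au^T+ue_a^T)/2$. Then $\|z_a\|_F\le1$ and $u^T\zeta_j^2u=\sum_{a=1}^m\langle z_a,\zeta_j\rangle^2$. Hence Theorem B.2 applies with $w=mv$. ∎

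**Proof of Proposition 2.2.** Assume that Theorem 2.1 and Lemma B.1 both succeed. Then $H$ and $B^TB$ have the same range, and this range contains every $a_i$. Thus $B^T\chi_i=B^TB(B^TB)^+a_i=a_i$.

Since $H\preccurlyeq2B^TB$,
$$\sum_i\chi_i\chi_i^T=WHW^T\preccurlyeq2B(B^TB)^+B^T .$$
The right side is twice a projector of rank at most $d$, so $\sum_i\|\chi_i\|_2^2\le2d$. Lemma B.1 gives $\|\chi_i\|_2^2\le\ell_i\le3\|\chi_i\|_2^2+d/n$. Summing over $i$ gives $\sum_i\ell_i\le7d$. ∎

**Proof of Proposition 2.4.** By (1), the difference between the estimate and $H$ is
$$\Big(\frac{\hat Z}Z-1\Big)(H-H_{\rm heavy})+\frac{d\hat Z}K\,B^T(M-\mu)B .$$
The first term lies between $\pm\frac\varepsilon2H$, because $0\preccurlyeq H-H_{\rm heavy}\preccurlyeq H$. For the second term, use $\hat Z\le\frac54\cdot7K$ and $B^TB\preccurlyeq\frac32H$. It lies between $\pm\frac{35}4\cdot\frac\varepsilon{30}\cdot\frac32H=\pm\frac{7\varepsilon}{16}H$. ∎

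**Proof of Proposition 3.1.** The heavy rows are found by Theorem A.1 with $k=7K$, and are then read.

Let $\bar q_i=q_i$ for light rows and $\bar q_i=0$ for heavy rows. By computing $\bar q_i$, rotating a qubit and uncomputing, we prepare
$$\frac1{\sqrt n}\sum_i|i\rangle\big(\sqrt{\bar q_i}\,|1\rangle+\sqrt{1-\bar q_i}\,|0\rangle\big)$$
with $O(1)$ row queries and time $\tilde O(S)$. This state has the form in Theorem A.2, with $|\psi\rangle=\sum_{i\in\mathcal L}\sqrt{p_i}|i\rangle$ and $a=Z/n\ge K/(2n)$.

Part 2 of that theorem gives $\hat Z$ with $O(\sqrt{n/K}/\varepsilon)$ calls. This is $O(\sqrt{nK})$ because $K\ge1/\varepsilon$.

Part 1 prepares $|\psi\rangle$ to within $\delta$, up to a phase. Composing that circuit with a rotation in the plane of the actual and target states gives an exact $V$. The circuit is within $O(\delta)$ of $V$ in operator norm. ∎

**Proof of Proposition 4.1.** Let $\delta$ be a sufficiently small constant times $R^{-2}$, and set $\Lambda=\sqrt{\ln(2n/\delta)}$.

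*Implementing the phase.* Consider the following circuit. Apply $V$ to an index register and compute $y=\operatorname{clip}(\langle G,X_i\rangle/\Lambda)$. Rotate a fresh qubit to $y|0\rangle+\sqrt{1-y^2}|1\rangle$, uncompute $y$, and apply $V^{-1}$.

This circuit uses two calls to $V^{\pm1}$ and $O(1)$ further row queries. Its block on the zero state of the index register and the fresh qubit is $\operatorname{diag}(\varphi(G))$. By Theorem A.3 with $t=\pi T\Lambda/2$, we can apply the required phase using $\tilde O(T)$ calls to the circuit. The error in the resulting state, including the ancillas, is $O(\sqrt\delta)$.

*Removing the clipping.* For uniform $(g_\alpha)$, the coordinates of $G$ are independent, centred, and lie in $[-\frac12,\frac12]$. Since $\|X_i\|_F\le1$, Hoeffding's inequality gives
$$\Pr\big[|\langle G,X_i\rangle|>\Lambda\big]\le2e^{-2\Lambda^2}\le\delta/n .$$
Hence $\Lambda\varphi(G)=\langle G,\mu\rangle$ for all but a $\delta$ fraction of the $G$. Up to a global phase, the prepared state is within $O(\sqrt\delta)$ of
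$$\bigotimes_\alpha\frac1{\sqrt T}\sum_{g=0}^{T-1}e^{2\pi\mathrm i g\mu_\alpha/4}|g\rangle,\qquad\mu_\alpha=\langle\mu,E_\alpha\rangle\in[-1,1].$$
Replace it by this product state in all $R$ rounds. By the choice of $\delta$, this costs at most $1/200$ in total variation. All the $\theta_\alpha^{(j)}$ are now independent.

*One measurement.* Let $\nu\in[-\frac12,\frac12)$ equal $\theta_\alpha^{(j)}-\mu_\alpha/4$ modulo $1$. Given $r_\alpha$, the outcome $o$ has probability $F(o/T-r_\alpha-\mu_\alpha/4)$, where
$$F(x)=\frac{\sin^2(\pi Tx)}{T^2\sin^2(\pi x)} .$$
For each of the $T$ outcomes, the map $r_\alpha\mapsto\nu$ preserves the uniform measure on the circle. Hence $\nu$ has density $TF$, which is even. Since $TF(x)\le1/(4Tx^2)$ on $[-\frac12,\frac12]$, we get $\Pr[|\nu|>2/T]\le1/4$.

*Combining the rounds.* Fix $\alpha$, and let $\nu^{(1)},\dots,\nu^{(R)}$ be its errors. Call $\alpha$ *good* if more than half of them have absolute value at most $2/T$. By Hoeffding's inequality, this fails with probability at most $e^{-R/8}\le1/(200m^2)$.

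Suppose $\alpha$ is good. Then Step 2 finds an index $j$, since every index in this majority qualifies. Any two majorities intersect, so the chosen index satisfies $|\nu^{(j)}|\le6/T<1/4$. No wrap-around occurs, and $\hat\mu_\alpha=\mu_\alpha+4\nu^{(j)}$.

Define $\eta_\alpha=4\nu^{(j)}$ if $\alpha$ is good, and $\eta_\alpha=0$ otherwise. Negating all $R$ errors preserves their joint law, the goodness of $\alpha$, and the chosen index. Thus $\eta_\alpha$ is symmetric. The $\eta_\alpha$ are independent and bounded by $24/T$. Finally, $\hat\mu=\mu+\mathcal E$ unless some $\alpha$ is not good, which has probability at most $1/200$. ∎

**Proof of Proposition 5.1.** Apply Lemma B.3 to the terms $\eta_\alpha E_\alpha$, with $b=24/T$ and $v=b^2$. Except with probability $2me^{-\lambda}$,
$$\|\mathcal E\|\le\frac{24}T\big(\sqrt{2m\lambda}+\lambda\big)\le\frac{58\lambda\sqrt m}T. \tag{4}$$
This proves the claim for $M=\hat\mu$.

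*One step of the walk.* Let $Y=(X_i-X_j)/2$, with $i,j$ drawn independently from $p$. Define two operators on symmetric matrices by
$$\mathcal Cz=\mathbb E[\langle z,Y\rangle Y],\qquad\mathcal R=\mathrm{Id}-\mathcal C/\kappa .$$
Both are self-adjoint with spectrum in $[0,1]$, because $\|Y\|_F\le1\le\kappa$.

Let $\mathbb E_{t-1}$ denote expectation given $\mathcal E$ and the first $t-1$ steps. Put $\xi_t=X_{i_t}-\mathbb E_{t-1}X_{i_t}$, so that $\|\xi_t\|_F\le2$. Since $i_t\in\{i,j\}$, for every symmetric $z$ we have
$$\mathbb E_{t-1}\langle z,\xi_t\rangle^2\le\mathbb E_{t-1}\langle z,X_{i_t}-\mu\rangle^2\le2\,\mathbb E_{i\sim p}\langle z,X_i-\mu\rangle^2=4\langle z,\mathcal Cz\rangle. \tag{5}$$

Suppose that $|\langle U_{t-1},X_i\rangle|\le\kappa$ for every $i\in\mathcal L$. Then $\beta$ is not clipped, whichever pair is drawn. Given the pair, the mean of $X_{i_t}$ is $(X_i+X_j)/2-\beta Y$. Hence $\mathbb E_{t-1}X_{i_t}=\mu-\mathcal CU_{t-1}/\kappa$, and
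$$U_t=\mathcal RU_{t-1}+\xi_t-\mathcal E. \tag{6}$$

*The linear recursion.* Whether or not clipping occurs, define
$$U'_t=-\mathcal P_t\mathcal E+\sum_{r=1}^t\mathcal R^{t-r}\xi_r,\qquad\mathcal P_t=\sum_{r=0}^{t-1}\mathcal R^r .$$
This sequence starts at $0$ and always satisfies (6).

Fix $t\le T$. The operators $\mathcal R$ and $\mathcal P_t$ are deterministic. So $U'_t$ is a sum of martingale differences: first the terms $-\eta_\alpha\mathcal P_tE_\alpha$, then the terms $\mathcal R^{t-r}\xi_r$. Since $\|\mathcal P_t\|\le T$, each has Frobenius norm at most $24$. By (5), their conditional variances in direction $z$ sum to at most
$$\Big(\frac{24}T\Big)^2\|\mathcal P_tz\|_F^2+4\sum_{r\ge0}\langle\mathcal R^rz,\mathcal C\mathcal R^rz\rangle\le(576+4\kappa)\|z\|_F^2 .$$
Here we used $\sum_{r\ge0}x(1-x/\kappa)^{2r}\le\kappa$ for every eigenvalue $x$ of $\mathcal C$.

Thus Lemma B.3 applies with $b=24$ and $v=976\lambda$. Except with probability $(2nT+2m)e^{-\lambda}$, we have
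$$|\langle U'_t,X_i\rangle|\le69\lambda\le\kappa\quad\text{for all }t\le T,\ i\in\mathcal L,\qquad\text{and}\qquad\|U'_T\|\le69\lambda\sqrt m .$$
On this event, induction using (6) gives $U_t=U'_t$ for all $t\le T$.

*Conclusion.* We have $\frac1T\sum_tX_{i_t}-\mu=U_T/T+\mathcal E$. By (4), its norm is at most $(69+58)\lambda\sqrt m/T$. The total failure probability is at most $(2nT+4m)e^{-\lambda}\le0.01$. ∎

**Proof of Theorem 1.1.** The cases $K=d/\varepsilon^2$ and $n<14K$ were handled in Section 2. Otherwise, run Algorithm 3. Its output has at most $7K+T=\tilde O(K)$ rows, and its Gram matrix is
$$H_{\rm heavy}+\frac{d\hat Z}K\,B^T\Big(\frac1T\sum_tX_{i_t}\Big)B .$$
By Propositions 5.1 and 2.4, this matrix is $\approx_\varepsilon H$. The failure probabilities in Propositions 2.2, 3.1, 4.1 and 5.1, together with the error in $V$, add up to at most $0.07$. The queries were counted in Section 5.2, and the time bound is proved next. ∎

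**Proof of Proposition 6.1.** In the two cases handled in Section 2, the rows are found in time $\tilde O(S\sqrt{nK}+d^\omega)$. Their Gram matrix takes further time $\tilde O(KS^2+d^2)$. Since $K\ge d$, we have $d^\omega\le Kd^{\omega-1}\le Kd^2$, so all three bounds hold.

Now consider Algorithm 3. Steps 1 and 2 and all calls to $V$ take total time $\tilde O(S\sqrt{nK}+d^\omega)$.

In each round of Estimate, compute $W^TGW$ reversibly before applying the phase, and uncompute it afterwards. This costs $\tilde O(d^\omega)$, which also covers the Fourier transforms. Each of the $\tilde O(K)$ evaluations of
$$\langle G,X_i\rangle=a_i^T(W^TGW)a_i/\ell_i$$
reads at most $S^2$ entries of the stored matrix. It costs $\tilde O(S^2)$ with indexed swaps. Without them it costs $\tilde O(d^2)$, by writing $a_i$ as a dense vector.

In Select, the candidates do not depend on earlier choices, so we process them in batches of $m$ steps. For a batch that starts after step $t_0$, let $F$ be the matrix whose columns are the vectors $\chi_i/\sqrt{\ell_i}$ of the at most $2m$ candidates. Compute $F$, $F^TF$, $F^TU_{t_0}F$ and $F^T\hat\mu F$ in time $\tilde O(d^\omega)$. For a candidate $i$,
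$$\langle U_t,X_i\rangle=\langle U_{t_0},X_i\rangle+\sum_{t_0<r\le t}\langle X_{i_r},X_i\rangle-(t-t_0)\langle\hat\mu,X_i\rangle .$$
Each $\langle X_{i_r},X_i\rangle$ is the square of an entry of $F^TF$, so a step takes time $O(m)$. One more matrix product updates $U$ at the end of the batch. The total is $\tilde O(Kd^{\omega-1})$.

If only $\tilde H$ is wanted, skip Select and apply Proposition 2.4 with $M=\hat\mu$. Forming $H_{\rm heavy}$ and $B^T\hat\mu B$ costs $\tilde O(KS^2+d^\omega)$. ∎

**Proof of Proposition 7.1.** We first reduce the failure probability. Call two matrices *close* if each is at most $\frac{1+\varepsilon}{1-\varepsilon}$ times the other in the Loewner order. Any two correct outputs are close, and a matrix that is close to a correct output is $\approx_{4\varepsilon}H_x$.

Run the algorithm $O(\log(1/\gamma))$ times and keep an output $\tilde H$ that is close to more than half of the outputs, or any output if there is none. On every input, the event $\mathcal G=\{\tilde H\approx_{\varepsilon'}H_x\}$ then has probability at least $1-\gamma$. For $b=\{u,v\}$, let $\hat c_b$ be the integer nearest to $\tilde H_{uv}$.

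On $\mathcal G$, we can write $\tilde H-H_x=H_x^{1/2}EH_x^{1/2}$ with $E$ symmetric and $\|E\|\le\varepsilon'$. Therefore
$$\|\tilde H-H_x\|_F^2=\operatorname{tr}(EH_xEH_x)\le\|EH_x\|_F^2\le\varepsilon'^2\|H_x\|_F^2 .$$
Since $(H_x)_{uv}=c_b$, each wrong guess contributes at least $1/2$ to the left side. So $|\mathcal W|\le2\varepsilon'^2\|H_x\|_F^2$ on $\mathcal G$.

In each row of $H_x$, the off-diagonal entries are nonnegative and sum to the diagonal entry. Each of the $2h$ diagonal entries is binomial with mean $k/h$. Hence
$$\mathbb E\|H_x\|_F^2\le2\cdot2h\Big(\frac kh+\frac{k^2}{h^2}\Big)=4\Big(k+\frac{k^2}h\Big).$$
By the definition of $k$ and since $\varepsilon'\le\gamma$, both $\varepsilon'^2k$ and $\varepsilon'^2k^2/h$ are at most $\gamma\min\{k,h^2\}$. Also $\min\{k,h^2\}\le D$, because $k\le n/2$. Thus
$$\mathbb E\big[|\mathcal W|\,\mathbf 1_{\mathcal G}\big]\le16\gamma\min\{k,D\}.$$
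It follows that $\mathbb E|\mathcal W|\le17\gamma D\le D/16$.

For the second bound, note that $\mathbb E\sum_bc_b^2\le k+k^2/D$. Since $k\ge1/2$, we also have $\mathbb E(\sum_bc_b)^2\le k+k^2\le3k^2$. Apply Cauchy–Schwarz separately on $\mathcal G$ and on its complement:
$$\mathbb E\sum_{b\in\mathcal W}c_b\le\sqrt{16\gamma\min\{k,D\}\,(k+k^2/D)}+\sqrt{3\gamma k^2}\le(\sqrt{32}+\sqrt3)\sqrt\gamma\,k\le\frac k{16}.$$
∎

**Proof of Proposition 7.2.** For each row $i$, Theorem A.4 gives a matrix $\Gamma_i$ with $\|\Gamma_i\|=1$ and $\|\Gamma_i\circ\Delta_j\|=O(1/\sigma)$. View $\Gamma_i$ as an operator on a register holding $y_i$. It maps the span of $\mathcal Y_i^1$ into the span of $\mathcal Y_i^0$, and it vanishes on the latter. Choose unit vectors $\phi_i^1$ and $\phi_i^0$ in these two spans with $\Gamma_i\phi_i^1=\phi_i^0$.

Run the algorithm coherently, with the input registers in the state
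$$\bigotimes_i\big(\sqrt{1-\rho}\,\phi_i^0+\sqrt\rho\,\phi_i^1\big).$$
Measuring these registers gives an admissible distribution. Let $\Psi_t$ be the joint state after $t$ queries, and let $w_t=\sum_i\langle\Psi_t|\Gamma_i|\Psi_t\rangle$. Initially,
$$w_0=n'\sqrt{\rho(1-\rho)}\ge\sqrt{n'k/2}.$$

*Effect of a query.* Unitaries that do not depend on the input leave $w_t$ unchanged. A query is block diagonal in its address $(i,j)$. The block for $(i,j)$ commutes with $\Gamma_{i'}$ for every $i'\ne i$. It also commutes with $\Gamma_i-\Gamma_i\circ\Delta_j$, which only connects strings with the same $j$-th symbol. Hence
$$|w_{t+1}-w_t|\le2\max_{i,j}\|\Gamma_i\circ\Delta_j\|=O(1/\sigma).$$

*Final value.* Let $\Psi$ be the final state. Let $L_b$ be the sum of $\Gamma_i$ over the $N$ rows of edge $b$. View $c_b$ as a diagonal operator. For every vector $\psi$, Cauchy–Schwarz gives
$$\|L_b\psi\|^2\le N\sum_{i\text{ of }b}\|\Gamma_i\psi\|^2\le N\langle\psi|c_b|\psi\rangle .$$

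Let $P_b$ project onto $\hat c_b=c_b$. The operator $L_b$ lowers $c_b$ by one and does not change $\hat c_b$, so $P_bL_bP_b=0$. Consequently,
$$\begin{aligned}|\langle\Psi|L_b|\Psi\rangle|&\le\|(I-P_b)\Psi\|\,\|L_b\Psi\|+\|L_b(I-P_b)\Psi\|\\&\le\sqrt{\Pr[b\in\mathcal W]\,Nk/D}+\sqrt{N\,\mathbb E[c_b\mathbf 1_{b\in\mathcal W}]}.\end{aligned}$$
Sum over the $D$ edges, and apply Cauchy–Schwarz and (3). The final value of $|w_t|$ is at most $2\sqrt{NDk/16}=\frac12\sqrt{n'k}$.

Thus $w_t$ changes by at least $(\frac1{\sqrt2}-\frac12)\sqrt{n'k}$ in total, which takes $\Omega(\sigma\sqrt{n'k})$ queries. ∎

**Proof of Proposition 7.3.** Any $s$ columns of $\Phi$ are linearly independent. So for each $J\subseteq C$ with $|J|\le s$, Cramer's rule gives a rational vector $z_J$, supported in $C\setminus J$, with $\bar\Phi z_J=e_u+e_v$. Write $z=z_\emptyset$.

Let $w$ equal $\big((-1)^j\binom{2s-1}{j-1}\big)_{j=1}^{2s}$ on each of the two blocks, and zero elsewhere. Its support is $C$. Also $\bar\Phi w=0$, since a finite difference of order $2s-1$ annihilates polynomials of degree below $s$.

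Let $L=2^{5s+3}$. Draw integers $t_J$ independently and uniformly from $\{1,\dots,L\}$, and for $x\in\{0,1\}$ put
$$y^x=Mw+xz+\sum_{0<|J|\le s}t_J(z_J-z).$$
Here $M$ is a fixed integer, large enough that no coordinate in $C$ can vanish. Let $\mathcal Y^x$ be the set of possible values of $y^x$. Property 1 holds by construction.

Fix a nonempty $J$ with $|J|\le s$. Since $z_J$ vanishes on $J$, the restriction $y^1|_J$ is obtained from $y^0|_J$ by replacing $t_J$ with $t_J-1$. The laws of these two restrictions are therefore within total variation distance $1/L$.

Consider an algorithm with at most $s/2$ queries. Its acceptance probability $P(y)\in[0,1]$ is defined for all strings indexed by $C$ over the finite alphabet of entry values. By the polynomial method [Bea+01], $P$ is a sum of functions that each depend on at most $s$ coordinates. Fix a string $y^*$, and for $J\subseteq C$ define
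$$P_J(y)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,P\big(y|_I,\,y^*|_{C\setminus I}\big).$$
By Möbius inversion, $P=\sum_JP_J$. Each $P_J$ depends only on $y|_J$, and $|P_J|\le2^{|J|}$. If $|J|>s$, then $P_J=0$, because each summand of $P$ ignores some coordinate of $J$. Therefore
$$|\mathbb EP(y^0)-\mathbb EP(y^1)|\le2^{4s}\cdot\frac{2^{s+1}}L=\frac14 .$$
An algorithm with error at most $1/3$ needs a gap of at least $1/3$. This proves property 2. ∎

**Proof of Theorem 1.2.** For row queries, take $h=\lfloor d/2\rfloor$ and $y_i=x_i$. Let row $i$ of edge $\{u,v\}$ be $x_i(e_u+e_v)^T$. Then $A^TA$ equals $H_x$ up to zero padding, and a row query is simulated by $O(1)$ queries to $x$. Propositions 7.1 and 7.2 with $\sigma=1$ give the bound $\Omega(\sqrt{n'k})=\Omega(\sqrt{nK})$. A query can be simulated by two row queries, so this also settles the query bound for $S\in\{2,3\}$.

For $S\ge4$, take $h$ and $\bar\Phi$ as in Section 7.2. Let row $i$ be a vector $y_i$ from the sets that Proposition 7.3 provides for its edge. Each such row has $4s\le S$ nonzero entries in known positions, so a query to $A$ reveals one symbol of one $y_i$.

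By property 1, $\bar\Phi A^TA\bar\Phi^T=H_x$. Hence $\tilde H\approx_\varepsilon A^TA$ implies $\bar\Phi\tilde H\bar\Phi^T\approx_\varepsilon H_x$. By property 2, Propositions 7.1 and 7.2 apply with $\sigma=\Omega(S)$, and they give the bound $\Omega(S\sqrt{nK})$. ∎
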